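# The Price of Forgetting in Social Learning under Partial Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work considers agents on a strongly connected network that exchange beliefs about one fixed hypothesis and fill in the missing entries from their own observations. Cirillo, Bordignon, Matta, and Sayed let the filling use the whole past, and concluded that such memory is critical. We determine what is possible when it uses only the last $m$ observations.

For likelihoods with finite KL divergences, we find exactly the rates at which a false shared hypothesis can be rejected. It follows that no memory is needed under the assumptions of that work: one constant filling vector, tuned to the network, drives the shared belief exponentially fast to 1 if the hypothesis is true and to 0 otherwise.

Forgetting can nevertheless be very costly. Take $K$ independent agents that each recognize a single alternative, with likelihood ratios having moments of all orders. For any fixed window and any graph, a threshold test on the belief needs $\Omega(K)$ rounds, whereas full memory needs $O(\log K)$ rounds on the complete graph. We obtain the exact polynomial exponent for windows proportional to $\log K$.

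Finally, we consider fillings designed from each agent's own likelihoods that must reject a false hypothesis in every globally identifiable network. They can reach full confidence at any subexponential speed, and no faster unless some agent could learn alone.

## I. Introduction

In non-Bayesian social learning, networked agents alternate between a Bayesian update with private data and a pooling of their neighbors' beliefs. If the network as a whole can identify the true hypothesis, every agent eventually becomes certain of it [1]–[3].

Bordignon, Matta, and Sayed [4] asked what remains of this result when the agents discuss only one hypothesis, $\theta_{\rm TX}$. A receiver must then spread the remaining mass over the other hypotheses. They studied uniform filling and found that it can make the network certain of a false $\theta_{\rm TX}$.

Cirillo, Bordignon, Matta, and Sayed [5] removed this failure with a *memory-aware* filling based on the receiver's accumulated belief. Their rule rejects a false $\theta_{\rm TX}$. The belief in a true $\theta_{\rm TX}$, however, stays below 1 unless some agent could learn alone, so decisions are made by a threshold test. From the comparison of the two rules, they concluded that memory is critical for correct classification.

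Related work lets the shared hypothesis change at random [6], [7]. The filling of [6] also uses the whole past and attains the rejection rate of full sharing. It too can miss full confidence when only the truth is discussed. To our knowledge, no earlier work optimizes over fillings or proves a converse for a class of them.

In this work we keep the algorithm of [5] and allow the filling to be any function of time and of the agent's last $m$ observations. The two rules above belong to the cases $m=0$ and $m=\infty$. We obtain three results.

1. We characterize the achievable rejection rates for every $m$ (Theorem 1). Under the assumptions of [5], a constant filling tuned to the network already gives full confidence exponentially fast. Without their convexity assumption, $m=1$ suffices (Corollary 1).
2. Rejection rates can be misleading as a measure of decision quality [8], so we also study error probabilities. For a network of $K$ specialists, we determine the time a threshold test needs, up to a factor $O((m+1)^2)$ (Theorem 2). It is linear in $K$ for fixed $m$, and remains polynomial until $m$ reaches an explicit multiple of $\log K$ (Corollary 2).
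3. We determine the best speed of convergence to full confidence when agents must design their fillings without knowing the others' likelihoods (Theorem 3).

The saddle-point argument behind Theorem 1 follows the classical theory of information projections [9], [10], which also underlies worst-case growth-optimal tests [11]. Mixture statistics on sliding windows are familiar in multi-stream detection [12], [13], and truncating the likelihood ratio is standard in sparse detection [14], [15].

The lower bound in Theorem 2 needs a further idea. The pooled data reveal the hypothesis after $O(\log K)$ rounds, so the obstruction lies in the form of the belief. We capture it by an anti-concentration argument that applies to every sum of window statistics.

**Notation.** We write $D(\cdot\|\cdot)$ for the KL divergence, $\mathrm{TV}\in[0,1]$ for the total variation distance, and $\Delta(\mathcal S)$ for the probability vectors on $\mathcal S$. The symbols $\mathbb P_\theta$ and $\mathbb E_\theta$ refer to the true hypothesis $\theta$. Time is indexed by $i$ or $j$, and $\mathrm i$ is the imaginary unit.

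## II. Partial Information Sharing

There are $K$ agents and a set $\Theta$ of $H\ge2$ hypotheses. Under $\theta$, the observations $\xi_{k,i}$ of agent $k$ have density $L_{k,\theta}$. Observations are iid over time and, except in the specialist network of Section IV-B, may be dependent across agents. We set
$$\mathcal T=\Theta\setminus\{\theta_{\rm TX}\},\qquad P_k=L_{k,\theta_{\rm TX}}.$$

Given a left-stochastic matrix $A=[a_{\ell k}]$, agent $k$ updates its belief as in [5]:
$$\psi_{k,i}(\theta)\propto L_{k,\theta}(\xi_{k,i})\,\mu_{k,i-1}(\theta),\tag{1a}$$
$$\widehat\psi_{\ell k,i}(\theta)=\begin{cases}\psi_{\ell,i}(\theta_{\rm TX}),&\theta=\theta_{\rm TX},\\ b_{k,i}(\theta)\,\big(1-\psi_{\ell,i}(\theta_{\rm TX})\big),&\theta\in\mathcal T,\end{cases}\tag{1b}$$
$$\mu_{k,i}(\theta)\propto\prod_{\ell:\,a_{\ell k}>0}\widehat\psi_{\ell k,i}(\theta)^{a_{\ell k}}.\tag{1c}$$
The vector $b_{k,i}\in\Delta(\mathcal T)$ is the *filling*. We track the log-odds against the shared hypothesis,
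$$\lambda_{k,i}=\log\frac{1-\mu_{k,i}(\theta_{\rm TX})}{\mu_{k,i}(\theta_{\rm TX})}.$$
The network *learns with full confidence* if, almost surely and for all $k$, $\lambda_{k,i}\to-\infty$ under $\theta_{\rm TX}$ and $\lambda_{k,i}\to+\infty$ under every $\theta\in\mathcal T$.

### A. Filling Strategies

A strategy is *private* if $b_{k,i}$ is a measurable function of $\xi_{k,1},\dots,\xi_{k,i}$. It has *window $m$* if this function involves only the last $m$ of these observations. The function may vary with $k$ and $i$. Thus window 0 uses no data, and window 1 uses only the current observation.

As in [5], memory refers to the filling. The shared scalar accumulates evidence under every strategy. Fillings that react to received messages are not private, and our converses do not cover them.

Uniform filling has window 0. The memory-aware strategy takes $b_{k,i}=\psi_{k,i}(\cdot\,|\mathcal T)$. Since (1b) and (1c) give $\mu_{k,i}(\cdot\,|\mathcal T)=b_{k,i}$, induction shows that it is private:
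$$b_{k,i}(\theta)\propto\mu_{k,0}(\theta)\prod_{j=1}^{i}L_{k,\theta}(\xi_{k,j}).\tag{2}$$
Between the two lies the *sliding Bayes filling* with window $m$ and a common prior $\nu\in\Delta(\mathcal T)$:
$$b_{k,i}(\theta)\propto\nu(\theta)\prod_{j=\max(1,\,i-m+1)}^{i}L_{k,\theta}(\xi_{k,j}).\tag{3}$$

## III. Assumptions

**Assumption 1 (Connectivity).** The matrix $A$ is primitive. Its Perron vector is denoted by $v$, so that $Av=v$, $v_k>0$, and $\sum_kv_k=1$.

**Assumption 2 (Finite Divergences).** $D(L_{k,\theta}\|L_{k,\theta'})<\infty$ for all $k,\theta,\theta'$.

**Assumption 3 (Initial Beliefs).** The vectors $\mu_{k,0}$ are deterministic and strictly positive.

By Assumption 2, we may take all densities to be positive. Define
$$\mathcal D_k=\{\theta\in\mathcal T:L_{k,\theta}\ne P_k\},\qquad \mathcal I_k=\mathcal T\setminus\mathcal D_k.$$
Agent $k$ is *clear-sighted* if $\mathcal I_k=\emptyset$.

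**Assumption 4 (Global Identifiability).** $\bigcup_k\mathcal D_k=\mathcal T$.

**Assumption 5 (Convex Independence).** For every $k$, the density $P_k$ lies outside the convex hull of $\{L_{k,\theta}:\theta\in\mathcal D_k\}$.

All five hold under the assumptions that [5] makes when $\theta_{\rm TX}$ is true.

## IV. Main Theorems

### A. Optimal Rates

For $\nu\in\Delta(\mathcal T)$, let $M^n_{k,\nu}=\sum_{\theta\in\mathcal T}\nu(\theta)L_{k,\theta}^{\otimes n}$ and
$$\Phi_m(\nu)=\sum_{k=1}^Kv_k\Big[D\big(M^{m+1}_{k,\nu}\,\big\|\,P_k^{\otimes(m+1)}\big)-D\big(M^{m}_{k,\nu}\,\big\|\,P_k^{\otimes m}\big)\Big],$$
where the second divergence is zero for $m=0$. Define
$$R_m=\min_{\nu\in\Delta(\mathcal T)}\Phi_m(\nu),\qquad d_\theta=\sum_kv_kD(L_{k,\theta}\|P_k),\qquad R_\infty=\min_{\theta\in\mathcal T}d_\theta.$$
The number $d_\theta$ is the rejection rate under full sharing [2], [3]. A strategy *achieves* $r\in\mathbb R^{\mathcal T}$ if $\liminf_i\lambda_{k,i}/i\ge r_\theta$ holds $\mathbb P_\theta$-a.s. for all $k$ and all $\theta\in\mathcal T$.

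**Theorem 1 (Rejection Rates with Window $m$).** *Let Assumptions 1–3 hold, and let $0\le m<\infty$.*

*(a) Some strategy with window $m$ achieves $r$ if and only if*
$$\langle\nu,r\rangle\le\Phi_m(\nu)\quad\text{for all }\nu\in\Delta(\mathcal T).\tag{4}$$
*In that case (3) achieves $r$, with any $\nu$ minimizing $\Phi_m(\nu)-\langle\nu,r\rangle$. In particular, the best worst-case rate is $R_m$.*

*(b) Under $\theta\in\mathcal T$, every private strategy has $\limsup_i\lambda_{k,i}/i\le d_\theta$ a.s., and the memory-aware strategy has $\lambda_{k,i}/i\to d_\theta$ a.s.*

*(c) Let $D_{\max}$ be the largest KL divergence, and $B$ the smallest Bhattacharyya distance, between two distinct likelihoods of one agent (if such a pair exists). Then*
$$0\le R_\infty-R_m\le(H-2)D_{\max}e^{-mB}.$$

*Proof:* See Appendix B.

The optimal filling is designed only to reject a false hypothesis. It turns out also to produce certainty about a true one.

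**Corollary 1 (Full Confidence without Past Observations).** *Let Assumptions 1–4 hold.*

*(a) If $R_m>0$ and $\nu$ minimizes $\Phi_m$, then (3) learns with full confidence, exponentially fast under every hypothesis.*

*(b) $R_m>0$ for every $m\ge1$.*

*(c) There exist constant fillings $b_{k,i}\equiv b_k$ that learn with full confidence if and only if no $\nu$ satisfies $\sum_\theta\nu(\theta)L_{k,\theta}=P_k$ for all $k$. This condition is equivalent to $R_0>0$, and it holds under Assumption 5.*

*Proof:* See Appendix B.

Under the assumptions of [5], the mislearning of uniform filling is therefore due to the choice of weights. It disappears when all agents use the vector
$$\nu^\star\in\arg\min_\nu\sum_kv_k\,D\Big(\sum_\theta\nu(\theta)L_{k,\theta}\,\Big\|\,P_k\Big).$$
No clear-sighted agent is needed, and the ordinary maximum-belief rule eventually classifies $\theta_{\rm TX}$ correctly.

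### B. Decision Time

We next show that memory can have a large effect on speed. In the *specialist network*, $K\ge2$, $\Theta=\{0,1,\dots,K\}$, $\theta_{\rm TX}=0$, and
$$L_{k,k}=Q,\qquad L_{k,\theta}=P\quad(\theta\ne k).$$
The agents ask whether everything is normal, and each can detect one fault. Their observations are independent. The densities $P\neq Q$ are positive and satisfy $\mathbb E_P(Q/P)^s<\infty$ for all real $s$. This covers finite alphabets and Gaussian shifts, and it implies Assumptions 2, 4, and 5.

Let $\Lambda_m$ be the likelihood ratio of $Q$ to $P$ for $m$ observations, with $\Lambda_0=1$. Put
$$d=D(Q\|P),\qquad\omega_m=\mathbb E_Q\min\{1,\Lambda_m/K\}.$$
Agent $k$ *decides at time $n$* if, for some threshold $\tau$,
$$\mathbb P_0[\lambda_{k,n}\ge\tau]\le\tfrac14,\qquad\max_{\theta\in\mathcal T}\mathbb P_\theta[\lambda_{k,n}<\tau]\le\tfrac14.$$
This is the test of [5], with the threshold chosen freely for each $n$.

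**Theorem 2 (Decision Time with Window $m$).** *Consider the specialist network under Assumptions 1 and 3. There are constants $c,C>0$, depending only on $P$ and $Q$, such that the following hold for all $K$ and $m$.*

*(a) For every $A$ and every strategy with window $m$, no agent decides at a time*
$$n<\frac{c}{(m+1)\,\omega_m}.$$

*(b) Let $a_{\ell k}=1/K$, with uniform initial beliefs. Under (3) with uniform $\nu$, all agents decide at every time*
$$n\ge\frac{C(m+1)}{\omega_m}.$$
*Under the memory-aware strategy, they decide at time $\lceil2(\log K)/d\rceil$ once $K$ is large enough.*

*(c) If $A$ is doubly stochastic, then $c\,\omega_m\le R_m/R_\infty\le C\,\omega_m$.*

*Proof:* See Appendix C.

Up to factors of order $m+1$, the decision time is thus the rate loss $R_\infty/R_m$. Let $n^\star(m,K)$ be the earliest time at which some agent decides, minimized over $A$, the initial beliefs, and all strategies with window $m$.

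**Corollary 2 (Memory–Time Tradeoff).** *Let $K\to\infty$ in the specialist network. For fixed $m$, the time $n^\star(m,K)$ is of order exactly $K$. If $m/\log K\to\gamma\in(0,\infty)$, then*
$$n^\star(m,K)=K^{e(\gamma)+o(1)},\qquad e(\gamma)=\max_{0\le s\le1}\big\{s-\gamma\log\mathbb E_Q\Lambda_1^s\big\},$$
*and $e(\gamma)>0$ if and only if $\gamma<1/d$.*

*Proof:* See Appendix C.

For a Gaussian shift, $\log\mathbb E_Q\Lambda_1^s=d(s+s^2)$. With $\alpha=\gamma d$, this gives
$$e(\gamma)=\begin{cases}1-2\alpha,&0<\alpha\le1/3,\\ (1-\alpha)^2/(4\alpha),&1/3\le\alpha\le1,\\ 0,&\alpha\ge1.\end{cases}$$

## V. The Limits of Locally Designed Fillings

The prior in Corollary 1 depends on all the likelihoods in the network, whereas the memory-aware rule needs no such knowledge. We now impose the same restriction on every filling.

Fix $\Theta$, $\theta_{\rm TX}$, $A$, and the initial beliefs. A *local design* assigns each agent a private filling rule as a function of its own likelihoods, without reference to those of the others. It is *safe* if $\mu_{k,i}(\theta_{\rm TX})\to0$ a.s., for all $k$ and under every $\theta\in\mathcal T$, whenever Assumptions 2 and 4 hold. By Theorem 1(b), the memory-aware strategy is a safe local design.

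**Theorem 3 (Speed of Local Designs).** *Let Assumptions 1 and 3 hold.*

*(a) For every sequence $1\le\phi(i)=o(i)$, there is a safe local design with window 1 such that, whenever Assumptions 2 and 4 hold, almost surely and for all $k$,*
$$\frac{\lambda_{k,i}}{\phi(i)}\to\begin{cases}-\infty&\text{if }\theta_{\rm TX}\text{ is true},\\+\infty&\text{otherwise}.\end{cases}$$
*Its window is 0 when Assumption 5 holds.*

*(b) Apply any safe local design to a network that satisfies Assumptions 2 and 4 and has no clear-sighted agent. Then $\lambda_{k,i}/i\to0$ a.s. under $\theta_{\rm TX}$. If all windows are finite, then $\lambda_{k,i}/i\to0$ a.s. under every hypothesis.*

*Proof:* See Appendix D.

Part (b) remains true if Assumption 5 is imposed both on the network and in the definition of safety.

## VI. Comparison Against Other Schemes

The table gives the limit of $\mu_{k,i}(\theta_{\rm TX})$ under Assumptions 1–5 when no agent is clear-sighted.

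| Filling | Window | Local | $\theta_{\rm TX}$ false | $\theta_{\rm TX}$ true |
|---|---|---|---|---|
| Uniform [4] | 0 | yes | can be 1 | 1 |
| Memory-aware [5] | $\infty$ | yes | 0, exponentially | strictly below 1 |
| Corollary 1 | 0 | no | 0, exponentially | 1, exponentially |
| Theorem 3(a) | 0 | yes | 0, subexponentially | 1, subexponentially |

Consider the three requirements of a finite window, a safe local design, and exponential rejection. The last three rows show that any two can be met together. Theorem 3(b) shows that all three cannot.

Our fillings serve only the question of whether $\theta_{\rm TX}$ is true. The memory-aware rule has the further benefit of maintaining each agent's own posterior over $\mathcal T$.

## VII. Conclusion

Past observations are unnecessary in the filling for correct classification of the shared hypothesis, and even for full confidence. Among private fillings, what memory provides is speed. Without a clear-sighted agent, a safe local design needs an unbounded window to reject exponentially fast. In the specialist network, even a globally tuned filling needs a window of about $(\log K)/d$ for a threshold test to decide in subpolynomial time. We leave open whether fillings that react to received messages can do better.

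## Appendix A: Preliminary Results

Set $b_{k,0}=\mu_{k,0}(\cdot\,|\mathcal T)$, and define
$$f_k(\xi|b)=\sum_{\theta\in\mathcal T}b(\theta)L_{k,\theta}(\xi),\qquad x_{k,i}=\log\frac{f_k(\xi_{k,i}|b_{k,i-1})}{P_k(\xi_{k,i})},\qquad S_{k,i}=\sum_{j=1}^ix_{k,j}.$$
Whatever the filling,
$$|x_{k,i}|\le W_{k,i}:=\max_{\theta}\Big|\log\frac{L_{k,\theta}(\xi_{k,i})}{P_k(\xi_{k,i})}\Big|.\tag{5}$$
By Assumption 2, $W_{k,i}$ is integrable under every hypothesis.

**Lemma 1 (Evolution of the Log-Odds).** *Under Assumptions 1–3, every private strategy satisfies*
$$\lambda_{k,i}=\sum_\ell[A^i]_{\ell k}\lambda_{\ell,0}+\sum_{j=1}^i\sum_\ell[A^{i-j+1}]_{\ell k}\,x_{\ell,j},\tag{6}$$
$$\sum_kv_k\lambda_{k,i}=\sum_kv_k(\lambda_{k,0}+S_{k,i}).\tag{7}$$
*Under every $\theta\in\Theta$, we have $\lambda_{k,i}=\sum_\ell v_\ell S_{\ell,i}+o(i)$ a.s. If agent $k$ has a finite window, then also $S_{k,i}=\mathbb E_\theta S_{k,i}+o(i)$ a.s.*

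*Proof:* Since $\mu_{\ell,i-1}(\cdot\,|\mathcal T)=b_{\ell,i-1}$, the log-odds of $\psi_{\ell,i}$ equal $\lambda_{\ell,i-1}+x_{\ell,i}$. Steps (1b) and (1c) then give
$$\lambda_{k,i}=\sum_\ell a_{\ell k}(\lambda_{\ell,i-1}+x_{\ell,i}),$$
which yields (6) and (7).

Because $A$ is primitive, $[A^n]_{\ell k}\to v_\ell$ geometrically. Hence there is a constant $C_A$ such that, for every real array $(y_{\ell,j})$,
$$\Big|\sum_{j\le i}\sum_\ell\big([A^{i-j+1}]_{\ell k}-v_\ell\big)y_{\ell,j}\Big|\le C_A\max_{\ell,\,j\le i}|y_{\ell,j}|.\tag{8}$$
The maximum of $i$ iid integrable variables is $o(i)$ a.s. Together with (5) and (8), this proves the first asymptotic claim.

For window $m$, the variables $x_{k,j}\mathbf 1\{W_{k,j}\le N\}$ are bounded, and they are independent along each residue class of $j$ modulo $m+1$. Their centered averages therefore vanish a.s. The centered averages of the remainders have absolute value with upper limit at most $2\mathbb E_\theta[W_{k,1};W_{k,1}>N]$. Let $N\to\infty$. ∎

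**Lemma 2 (Sums of Window Statistics).** *In the specialist network, let*
$$Z=\sum_{\ell=1}^Kz_\ell(\xi_{\ell,1},\dots,\xi_{\ell,n}),$$
*where each $z_\ell$ is a finite sum of real measurable functions of at most $m+1$ consecutive arguments. Put $\varepsilon=(2m+1)\,n\,\omega_{m+1}$. Then, for every $\tau$,*
$$\frac1K\sum_{\theta=1}^K\mathbb P_\theta[Z\ge\tau]-\mathbb P_0[Z\ge\tau]\le73\,\varepsilon^{1/4}.\tag{9}$$

*Proof:* We may assume $\varepsilon<1$. Write $\omega=\omega_{m+1}$. Let $u,u'\sim P^{\otimes n}$ and $w\sim Q^{\otimes n}$ be independent, and let $u^{(j)}$ be $u$ with its $j$th coordinate replaced by $u'_j$. For fixed $t\in\mathbb R$, define
$$F_\ell=e^{\mathrm itz_\ell},\qquad\delta_{\ell,j}=|F_\ell(u^{(j)})-F_\ell(u)|,\qquad I_{\ell,j}=\mathbb E\,\delta_{\ell,j}^2,\qquad I_\ell=\sum_{j=1}^nI_{\ell,j}.$$
Terms of $z_\ell$ that do not involve coordinate $j$ contribute a common factor of modulus one. Thus $\delta_{\ell,j}$ depends only on $u'_j$ and on the coordinates of $u$ within distance $m$ of $j$.

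*Step 1: fluctuations under $P$.* Choose a residue class $J\subseteq\{1,\dots,n\}$ modulo $2m+1$ with
$$\sum_{j\in J}I_{\ell,j}\ge\frac{I_\ell}{2m+1}.$$
Each term of $z_\ell$ involves at most one coordinate in $J$. We can therefore write $F_\ell=U_0\prod_{j\in J}U_j$, where $U_j$ collects the terms involving coordinate $j$ and $U_0$ involves no coordinate in $J$. All factors have modulus one, and the $U_j$, $j\in J$, depend on disjoint blocks of coordinates.

Let $\mathbb E^{(j)}$ denote integration over $u_j$ only. Expanding the square gives $I_{\ell,j}=2-2\mathbb E|\mathbb E^{(j)}U_j|^2$. Integrating first over the coordinates in $J$, we obtain
$$|\mathbb EF_\ell(u)|\le\prod_{j\in J}\mathbb E|\mathbb E^{(j)}U_j|\le\prod_{j\in J}\Big(1-\frac{I_{\ell,j}}2\Big)^{1/2}\le\exp\Big(-\frac{I_\ell}{4(2m+1)}\Big).$$
By independence of the agents, $\varphi(t)=\mathbb E_0e^{\mathrm itZ}$ satisfies
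$$|\varphi(t)|\le e^{-\sigma^2},\qquad\sigma=\Big(\frac{\sum_\ell I_\ell}{4(2m+1)}\Big)^{1/2}.\tag{10}$$

*Step 2: the effect of a fault.* Turn $u$ into $w$ one coordinate at a time, from left to right. The $j$th change of $F_\ell$ has modulus $\delta_{\ell,j}$, evaluated with the new coordinate and the $m$ preceding ones drawn from $Q$. Its mean is thus $\mathbb E[\Lambda\delta_{\ell,j}]$, where all variables are drawn from $P$ and $\Lambda$ is the likelihood ratio of these $m+1$ variables. For $j\le m$, we add independent dummy variables to bring the number to $m+1$.

The definition of $\omega$ gives $\mathbb E[\Lambda;\Lambda>K]\le\omega$ and $\mathbb E[\Lambda^2;\Lambda\le K]\le K\omega$. Since $\delta_{\ell,j}\le2$, the Cauchy–Schwarz inequality yields
$$\mathbb E[\Lambda\delta_{\ell,j}]\le2\omega+\sqrt{K\omega I_{\ell,j}}.$$
Let $Y=z_\ell(w)-z_\ell(u)$, with $\ell$ chosen uniformly and independently. Summing over $j$, averaging over $\ell$, and applying Cauchy–Schwarz again, we find
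$$2\,\mathbb E|\sin(tY/2)|=\mathbb E|e^{\mathrm itY}-1|\le2n\omega+\Big(n\omega\sum_\ell I_\ell\Big)^{1/2}\le2\varepsilon+2\sigma\sqrt\varepsilon.$$
We combine this with (10), using $-\sigma^2\le\frac14-\sigma$ and $e^{1/4+\sqrt\varepsilon}<4$. For all $t$,
$$|\varphi(t)|\le4\exp\big(-\varepsilon^{-1/2}\,\mathbb E|\sin(tY/2)|\big).\tag{11}$$

*Step 3: anti-concentration at the scale of the fault.* Put $\eta=\varepsilon^{1/4}$, and choose $s\ge0$ with
$$\mathbb P[|Y|>s]\le\eta\le\mathbb P[|Y|\ge s].$$
Draw the data under $\mathbb P_0$, and then redraw those of a uniformly chosen agent from $Q$. The resulting change in $Z$ has the law of $Y$. The left side of (9) is therefore at most
$$\eta+\mathbb P_0[\tau-s\le Z<\tau].$$
If $s=0$, we are done. Otherwise we use Esseen's concentration inequality [16, Lemma 1.16]: a real random variable with characteristic function $\varphi$ lies in any given interval of length $s$ with probability at most $2s\int_{-1/s}^{1/s}|\varphi(t)|\,dt$.

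Let $Y'$ have the law of $|Y|$ given $|Y|\ge s$, and put $a=\eta/\sqrt\varepsilon$. By (11) and Jensen's inequality,
$$|\varphi(t)|\le4\,\mathbb Ee^{-a|\sin(tY'/2)|}.$$
The integral of $e^{-a|\sin x|}$ over one period is at most $\pi/a$. Hence, for every $y\ge s$,
$$s\int_{-1/s}^{1/s}e^{-a|\sin(ty/2)|}\,dt\le\frac{2s}y\Big(\frac y{\pi s}+1\Big)\frac\pi a\le\frac9a.$$
The left side of (9) is thus at most $\eta+72/a=73\varepsilon^{1/4}$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

Let $\beta=(\beta_k)$ be a family of measurable maps from $m$ observations to $\Delta(\mathcal T)$. For $\theta\in\Theta$, define
$$G_\theta(\beta)=\sum_kv_k\,\mathbb E_\theta\log\frac{f_k\big(\xi_{k,m+1}\,|\,\beta_k(\xi_{k,1},\dots,\xi_{k,m})\big)}{P_k(\xi_{k,m+1})}.$$
If $\beta$ is used at all large times, Lemma 1 gives
$$\lambda_{k,i}/i\to G_\theta(\beta)\qquad\mathbb P_\theta\text{-a.s.}\tag{12}$$

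Let $\beta^\nu$ denote the maps in (3). By (5) and dominated convergence, $G_\theta(\beta^\nu)$ is continuous in $\nu$. Under $M^{m+1}_{k,\nu}$, the conditional density of the last observation given the first $m$, say $z$, is $f_k(\cdot|\beta_k^\nu(z))$. Write $G=(G_\theta)_{\theta\in\mathcal T}$. The chain rule gives
$$\Phi_m(\nu)=\sum_kv_k\int D\big(f_k(\cdot|\beta^\nu_k(z))\,\|\,P_k\big)\,dM^m_{k,\nu}(z)=\langle\nu,G(\beta^\nu)\rangle,\tag{13}$$
$$\Phi_m(\nu)-\langle\nu,G(\beta)\rangle=\sum_kv_k\int D\big(f_k(\cdot|\beta^\nu_k(z))\,\|\,f_k(\cdot|\beta_k(z))\big)\,dM^m_{k,\nu}(z)\ge0.\tag{14}$$
In particular, $\Phi_m$ is continuous. It is also convex, being a maximum of linear functions.

*Theorem 1(a).* Suppose that a strategy with window $m$ achieves $r$. By Lemma 1,
$$r_\theta\le\liminf_i\frac1i\sum_kv_k\mathbb E_\theta S_{k,i}.$$
For every $j>m$, (14) gives $\sum_\theta\nu(\theta)\sum_kv_k\mathbb E_\theta x_{k,j}\le\Phi_m(\nu)$. Averaging over $j$ proves (4).

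Conversely, assume (4). Let $\nu$ minimize $\Psi=\Phi_m-\langle\cdot,r\rangle$, so that $\Psi(\nu)\ge0$. Fix $\theta\in\mathcal T$, let $e_\theta$ be the point mass at $\theta$, and set $\nu_t=(1-t)\nu+te_\theta$ for $0<t\le1$. By (13) and (14),
$$\Psi(\nu)\le\Psi(\nu_t)=\langle\nu_t,G(\beta^{\nu_t})-r\rangle\le(1-t)\Psi(\nu)+t\big(G_\theta(\beta^{\nu_t})-r_\theta\big).$$
Thus $G_\theta(\beta^{\nu_t})-r_\theta\ge\Psi(\nu)\ge0$. Let $t\to0$ and apply (12).

*Theorem 1(b).* Let $T_{k,i}=\sum_{j\le i}\log(L_{k,\theta}/P_k)(\xi_{k,j})$. Under $\mathbb P_\theta$, the process $\exp(S_{k,i}-T_{k,i})$ is a nonnegative martingale, so $S_{k,i}\le T_{k,i}+O(1)$ a.s. For the filling (2), the increments telescope:
$$S_{k,i}=\log\sum_{\theta'\in\mathcal T}b_{k,0}(\theta')\prod_{j\le i}\frac{L_{k,\theta'}(\xi_{k,j})}{P_k(\xi_{k,j})}\ \ge\ T_{k,i}+\log b_{k,0}(\theta).\tag{15}$$
The strong law and Lemma 1 give both claims.

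*Theorem 1(c).* Since $\Phi_m(e_\theta)=d_\theta$, we have $R_m\le R_\infty$. Now let $\beta_k$ put all its mass on a maximum-likelihood element of $\mathcal T$. Under $\theta$, the Bhattacharyya bound shows that a given $\theta'$ with $L_{k,\theta'}\ne L_{k,\theta}$ is selected with probability at most $e^{-mB}$. Selecting it lowers the mean increment by $D(L_{k,\theta}\|L_{k,\theta'})$. Hence $G_\theta(\beta)\ge d_\theta-(H-2)D_{\max}e^{-mB}$, and (14) completes the proof. ∎

*Corollary 1(a).* By Theorem 1(a), $G_\theta(\beta^\nu)\ge R_m>0$ for all $\theta\in\mathcal T$. Moreover,
$$G_{\theta_{\rm TX}}(\beta^\nu)=-\sum_kv_k\,\mathbb E_{\theta_{\rm TX}}D\big(P_k\,\|\,f_k(\cdot|\beta_k^\nu)\big)\le0.$$
Equality would force $f_k(\cdot|\beta_k^\nu(z))=P_k$ for all $k$ and almost all $z$. Then $G_\theta(\beta^\nu)=0$ for every $\theta$, a contradiction. The claim follows from (12).

*Corollary 1(b).* By Theorem 1(a), $R_m$ is nondecreasing in $m$, so it suffices to treat $m=1$. If $\Phi_1(\nu)=0$, then (13) gives $M^2_{k,\nu}=M^1_{k,\nu}\otimes P_k$ for every $k$. Taking the second marginal shows that $M^1_{k,\nu}=P_k$. For every event $E$, it follows that
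$$\sum_\theta\nu(\theta)\big(L_{k,\theta}(E)-P_k(E)\big)^2=M^2_{k,\nu}(E\times E)-P_k(E)^2=0.$$
Any $\theta$ in the support of $\nu$ then lies in every $\mathcal I_k$, contrary to Assumption 4.

*Corollary 1(c).* The stated condition is equivalent to $R_0>0$ by the definition of $\Phi_0$, and it is sufficient by part (a).

If $R_0=0$, then (14) shows that any constant fillings have $G_\theta\le0$ for some $\theta\in\mathcal T$. Under that hypothesis, (7) is a random walk with nonpositive mean. Such a walk does not tend to $+\infty$, by the strong law or, for mean zero, by the Chung–Fuchs theorem.

Finally, suppose that $M^1_{k,\nu}=P_k$ for all $k$. By Assumption 4, some $k$ has $\nu(\mathcal D_k)>0$. Removing the terms in $\mathcal I_k$ and renormalizing expresses $P_k$ as a mixture over $\mathcal D_k$, which violates Assumption 5. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 2

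For $a,y>0$, the number $\min\{1,ay\}$ lies between $\min\{1,a\}\min\{1,y\}$ and $\min\{1,a\}\max\{1,y\}$. Hence $\omega_{m+1}/\omega_m$ is bounded above and below by positive constants that depend only on $P$ and $Q$.

*Theorem 2(a).* The increment $x_{\ell,j}$ depends only on $\xi_{\ell,j}$ and at most $m$ preceding observations of agent $\ell$. By (6), $\lambda_{k,n}$ is a constant plus a statistic of the form in Lemma 2. If agent $k$ decides at time $n$, the left side of (9) is at least $1/2$. Therefore $(2m+1)\,n\,\omega_{m+1}\ge146^{-4}$.

*Theorem 2(b).* Here $K(\lambda_{k,n}-\lambda_{k,0})=Z:=\sum_\ell S_{\ell,n}$. Fix an agent $\ell$, and let $\Lambda$ be the likelihood ratio of its window at time $j$. Then
$$t_j:=b_{\ell,j}(\ell)=\frac{\Lambda}{\Lambda+K-1},\qquad\tfrac12\min\{1,\Lambda/K\}\le t_j\le2\min\{1,\Lambda/K\}.\tag{16}$$
The variable $y=(Q/P)(\xi_{\ell,j+1})$ is independent of $t_j$, and
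$$t_j\log y\le x_{\ell,j+1}=\log\big(1+t_j(y-1)\big)\le t_j(y-1).$$
Thus $\mathbb E_Qx_{\ell,j+1}\ge d\,\mathbb E_Qt_j$ and $\mathbb E_Px_{\ell,j+1}\le0$. Under either law, $\mathbb Ex_{\ell,j+1}^2\le C_1\mathbb Et_j^2$ for a constant $C_1=C_1(P,Q)$. Also,
$$\mathbb E_Qt_j^2\le\mathbb E_Qt_j,\qquad(K-1)\,\mathbb E_Pt_j^2\le\mathbb E_P[\Lambda t_j]=\mathbb E_Qt_j.$$

Put $\Gamma=\sum_{j=0}^{n-1}\mathbb E_Qt_j$. For $\theta\in\mathcal T$, we have $\mathbb E_\theta Z-\mathbb E_0Z\ge d\,\Gamma$. Increments more than $m$ steps apart are independent, as are different agents. Hence $\operatorname{Var}Z\le2C_1(2m+1)\Gamma$ under every hypothesis.

By Chebyshev's inequality, comparing $Z$ with $\mathbb E_0Z+d\,\Gamma/2$ gives error probabilities at most $8C_1(2m+1)/(d^2\Gamma)$. By (16), $\Gamma\ge(n-m)\omega_m/2$. This proves the first claim for large enough $C$.

For the memory-aware strategy, (15) gives
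$$Z=\sum_\ell\log\Big(1-\frac1K+\frac{\Lambda^{(\ell)}}K\Big),$$
where $\Lambda^{(\ell)}$ is the likelihood ratio of all $n$ observations of agent $\ell$. Since $\mathbb E_0e^Z=1$, we have $\mathbb P_0[Z\ge\log4]\le1/4$. Under $\theta\in\mathcal T$,
$$Z\ge\log\Lambda^{(\theta)}-\log K-1.$$
For $n=\lceil2(\log K)/d\rceil$, the right side tends to $+\infty$ in probability.

*Theorem 2(c).* With $v$ uniform, $\Phi_m$ is convex and symmetric, so the uniform prior $\nu$ minimizes it. Let $h(t)=D(tQ+(1-t)P\,\|\,P)$. Since $t_m\,dM^m_{k,\nu}=dQ^{\otimes m}/K$, equation (13) becomes
$$KR_m=\mathbb E_Q[h(t_m)/t_m].$$
Pinsker's inequality and the bound $D\le\chi^2$ give $2\,\mathrm{TV}(P,Q)^2t^2\le h(t)\le\chi^2(Q\|P)\,t^2$. Now use (16) and $R_\infty=d/K$. ∎

*Corollary 2.* By Theorem 2, it suffices to estimate $\omega_m$. For fixed $m$, we have $K\omega_m\to\mathbb E_Q\Lambda_m\in(0,\infty)$.

Now let $m/\log K\to\gamma$. Put $\kappa(s)=\log\mathbb E_Q\Lambda_1^s$, and let $s$ attain the maximum defining $e(\gamma)$. The inequality $\min\{1,y\}\le y^s$ gives $\omega_m\le K^{-e(\gamma)+o(1)}$.

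For the reverse bound, use the tilted law $\widetilde Q=e^{-\kappa(s)}\Lambda_1^sQ$. Under it, $\log\Lambda_m/\log K\to a:=\gamma\kappa'(s)$ in probability. Therefore
$$\omega_m=e^{m\kappa(s)}\,\mathbb E_{\widetilde Q}\big[\Lambda_m^{-s}\min\{1,\Lambda_m/K\}\big]\ge K^{\gamma\kappa(s)-sa+\min\{0,a-1\}-o(1)}.$$
Optimality of $s$ gives $a=1$ if $0<s<1$, $a\ge1$ if $s=0$, and $a\le1$ if $s=1$. In each case $-sa+\min\{0,a-1\}=-s$, as required.

Finally, $s-\gamma\kappa(s)$ is concave, vanishes at zero, and has slope $1-\gamma d$ there. Hence $e(\gamma)>0$ exactly when $\gamma d<1$. ∎

## Appendix D: Proof of Theorem 3

*Part (a).* Set
$$\epsilon_i=\min\Big\{\frac12,\ \sup_{n\ge i}\big(\phi(n)/n\big)^{1/3}\Big\}.$$
This sequence is nonincreasing and tends to zero. For large $i$, we have $i\epsilon_i^2\ge i^{1/3}\phi(i)^{2/3}$. Consequently,
$$\frac{1}{\phi(i)+\log i}\sum_{j<i}\epsilon_j^2\to\infty.\tag{17}$$

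If $\mathcal D_k\ne\emptyset$, apply Corollary 1 to agent $k$ alone, with hypotheses $\{\theta_{\rm TX}\}\cup\mathcal D_k$. We obtain a map $\beta_k$ from one observation to $\Delta(\mathcal D_k)$, which we take to be constant if agent $k$ satisfies Assumption 5. The variables
$$y_{k,j}=\frac{f_k\big(\xi_{k,j}\,|\,\beta_k(\xi_{k,j-1})\big)}{P_k(\xi_{k,j})},\qquad j\ge2,$$
then satisfy
$$\mathbb E_\theta\log y_{k,j}>0\quad(\theta\in\mathcal D_k),\qquad\mathbb E_{\theta_{\rm TX}}\log y_{k,j}<0.\tag{18}$$

Let $u_k$ be uniform on $\mathcal I_k$. The design is
$$b_{k,i}=\begin{cases}\beta_k(\xi_{k,i}),&\mathcal I_k=\emptyset,\\ u_k,&\mathcal D_k=\emptyset,\\ (1-\epsilon_i)u_k+\epsilon_i\beta_k(\xi_{k,i}),&\text{otherwise}.\end{cases}$$
Set $y_{k,j}=1$ if $\mathcal D_k=\emptyset$. Every agent that is not clear-sighted then has
$$x_{k,j}=\log\big(1+\epsilon_{j-1}(y_{k,j}-1)\big),\qquad j\ge2.\tag{19}$$

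The sequence $(y_{k,j})_j$ is stationary and 1-dependent, so the strong law applies to integrable functions of it. By summation by parts, it also applies to weighted averages with nonincreasing positive weights whose sum diverges.

*I. Some agent is clear-sighted.* Once $\epsilon_{j-1}\le\eta\le1$, the increments (19) satisfy
$$|x_{k,j}|\le|\log(1+\eta(y_{k,j}-1))|\le|\log y_{k,j}|.$$
The strong law and dominated convergence as $\eta\to0$ give $S_{k,i}=o(i)$ for these agents. By Lemma 1,
$$\lambda_{k,i}/i\to\sum_{\ell:\,\mathcal I_\ell=\emptyset}v_\ell\,\mathbb E_\theta\log y_{\ell,2}.$$
By (18), this limit is nonzero and has the required sign.

*II. No agent is clear-sighted, and $\theta\in\mathcal T$ is true.* For $0<\eta\le1/2$, define
$$w_\eta(y)=\eta^{-1}\min\{1,\log(1+\eta(y-1))\}.$$
This function is bounded, and it increases to $y-1$ as $\eta\downarrow0$. By concavity of the logarithm, $x_{\ell,j}\ge\epsilon_{j-1}w_\eta(y_{\ell,j})$ once $\epsilon_{j-1}\le\eta$.

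The mean $\mathbb E_\theta(y_{\ell,2}-1)$ is zero if $\theta\in\mathcal I_\ell$. If $\theta\in\mathcal D_\ell$, it is positive (possibly infinite) by (18) and Jensen's inequality. By Assumption 4 and monotone convergence, we can fix $\eta$ such that
$$a:=\sum_\ell v_\ell\,\mathbb E_\theta w_\eta(y_{\ell,2})>0.$$
The weights in (6) are nonnegative. Applying (8) to the bounded array $\epsilon_{j-1}w_\eta(y_{\ell,j})$ gives, almost surely,
$$\lambda_{k,i}\ge\sum_{j=2}^i\epsilon_{j-1}\sum_\ell v_\ell\,w_\eta(y_{\ell,j})-O(1)=(a+o(1))\sum_{j<i}\epsilon_j.$$
The claim follows from (17).

*III. No agent is clear-sighted, and $\theta_{\rm TX}$ is true.* Let $V_{k,j}=\mathrm{TV}\big(f_k(\cdot|\beta_k(\xi_{k,j})),P_k\big)$, with $V_{k,j}=0$ if $\mathcal D_k=\emptyset$. The density $f_k(\cdot|b_{k,j})$ is at total variation distance $\epsilon_jV_{k,j}$ from $P_k$. The inequality
$$\int\sqrt{fg}\le\sqrt{1-\mathrm{TV}(f,g)^2}\le e^{-\mathrm{TV}(f,g)^2/2}$$
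shows that
$$\exp\Big(\tfrac12S_{k,i}+\tfrac12\sum_{j<i}\epsilon_j^2V_{k,j}^2\Big)$$
is a nonnegative supermartingale. It is therefore a.s. bounded.

By (18), $\mathbb EV_{k,1}^2>0$ whenever $\mathcal D_k\ne\emptyset$. Hence, for some $a>0$,
$$\sum_kv_kS_{k,i}\le-(a+o(1))\sum_{j<i}\epsilon_j^2\quad\text{a.s.}$$
By (19), $x_{k,j}\ge-\log2$ for $j\ge2$. Since $\mathbb Ee^{x_{k,j}}=1$, Markov's inequality and the Borel–Cantelli lemma give $x_{k,j}\le2\log j$ for all large $j$. Thus (6) and (8) yield $\lambda_{k,i}=\sum_\ell v_\ell S_{\ell,i}+O(\log i)$, and (17) completes part (a).

*Part (b).* The hypotheses imply $K\ge2$. Fix $k$ and $\theta\in\mathcal I_k$. Keep the model of agent $k$, and give every other agent independent observations in $\Theta$ with likelihoods
$$L_{\ell,\theta'}(\xi)=\frac{1-\eta}H+\eta\,\mathbf 1\{\xi=\theta'\},\qquad0<\eta<1.$$
The new agents are clear-sighted and satisfy Assumptions 2 and 5. By (5), their increments are bounded by $\delta=\log(1+\eta H/(1-\eta))$.

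Safety and (7) force $v_kS_{k,i}+\delta i\to+\infty$ a.s. under $\theta$. Agent $k$ uses the same fillings as in the original network, and under $\theta$ its data have law $P_k$. Letting $\eta\to0$ along a sequence shows that, in the original network, $\liminf_iS_{k,i}/i\ge0$ a.s. under $\theta_{\rm TX}$.

On the other hand, $e^{S_{k,i}}$ is a nonnegative martingale under $\theta_{\rm TX}$, so $\limsup_iS_{k,i}/i\le0$. Hence $S_{k,i}/i\to0$ for every $k$, and Lemma 1 gives the first claim.

Now suppose that agent $k$ has window $m<\infty$, and fix any $\theta\in\mathcal T$. Define
$$h(b)=D\big(P_k\,\|\,f_k(\cdot|b)\big),\qquad g(b)=\mathbb E_\theta\log\frac{f_k(\xi_{k,1}|b)}{P_k(\xi_{k,1})}.$$
We have $\mathbb E_{\theta_{\rm TX}}x_{k,j+1}=-\mathbb E_{\theta_{\rm TX}}h(b_{k,j})$. The limit just proved and Lemma 1 therefore give
$$\frac1i\sum_{j<i}\mathbb E_{\theta_{\rm TX}}h(b_{k,j})\to0.\tag{20}$$

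By (5), both $h$ and $g$ are continuous on the compact set $\Delta(\mathcal T)$, and $h(b)=0$ implies $g(b)=0$. For every $\eta>0$ there is thus a constant $C_\eta$ with $|g|\le\eta+C_\eta h$.

Let $\Lambda$ be the likelihood ratio of $\theta$ to $\theta_{\rm TX}$ for the $m$ observations in the window. For $j\ge m$ and $N>0$, changing measure on $\{\Lambda\le N\}$ gives
$$\mathbb E_\theta|g(b_{k,j})|\le\|g\|_\infty\,\mathbb P_\theta[\Lambda>N]+\eta+NC_\eta\,\mathbb E_{\theta_{\rm TX}}h(b_{k,j}).$$
Average over $j$ and use (20), then let $N\to\infty$ and $\eta\to0$. We obtain $\mathbb E_\theta S_{k,i}=o(i)$. If all windows are finite, Lemma 1 gives $\lambda_{k,i}=o(i)$ a.s. for every $k$. ∎
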